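# Sharp Trade-offs between Score Evaluations and Optimization Error for Guided Diffusion on a Finite Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided diffusion solves a chance constrained program by training a score model on $N$ feasible points and steering the sampler toward the best of them. Zhang, Wang and Liu give a vanishing error bound for this approach, but their bound does not count score evaluations. We study the best worst-case error when the data are accessible only through such evaluations. The training points lie in a unit ball of unrestricted dimension, each has mass at least $1/(2N)$, and the objective is a known convex function with curvature between $\ell$ and $L$. We obtain three results as $N\to\infty$.

First, for quadratic objectives and denoiser error between $N^{-o(1)}$ and $1/\log N$, the minimax error with $N^\theta$ evaluations tends to $\frac{L-\ell}{2}(1-\theta)$, for every $\theta\in(0,1)$. It is attained by a sampler that uses the Hessian to shape its noise. Second, the same law holds for exact scores when $1/\theta$ is an integer, up to a logarithmic factor in the budget. Third, for general smooth convex objectives the minimax error tends to $\frac{L-\ell}{2}$ for every $\theta\in(0,1)$, even with exact scores. The lower bounds need no complexity assumption and cover all adaptive randomized algorithms.

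## 1 Introduction

### 1.1 Problem formulation

A chance constrained program (CCP) has the form
$$
\min_x\ f(x)\quad\text{s.t.}\quad x\in\mathcal X_\rho=\{x\in\mathbb R^n:\ \mathrm{Prob}_h\{g(x,h)\ge0\}\ge1-\rho\}.
$$
The GGDOpt framework of Zhang, Wang and Liu (2025) generates a finite set $\mathcal D$ of feasible points and learns the score of a distribution $p$ on $\mathcal D$. It then adds a first- or second-order guidance term to the reverse diffusion, aiming to sample from the product law proportional to $p(x)e^{-\beta f(x)}$. The goal of this sampling stage is
$$
x^*\in\operatorname*{arg\,min}_{x\in\mathcal D}f(x).\tag{1}
$$

Their Theorem 3 bounds the error for (1) by two terms, which vanish as the time horizon and $\beta$ grow. Its proof treats the reverse process as driven by the score of the product law. A trained model supplies only the score of $p$, and a sampler evaluates it finitely often. We study (1) under this restriction.

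### 1.2 Related works

Convergence guarantees for gradient guidance are known for linear-Gaussian data (Guo et al., 2024) and for convex or smooth supports (Zhang et al., 2026). For CCP, Liu et al. (2026) analyze a particle method, with a particle-error constant that is not quantified.

The closest results concern sampling from tilted laws. This task is computationally hard in general (Gupta et al., 2024; Bruna and Han, 2024). Moitra, Risteski and Rohatgi (2026a,b) give efficient samplers for linear rewards and for low-dimensional convex rewards. They also prove hardness for a rank-one concave quadratic reward with exponentially large entries, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. These hardness results concern running time and do not bound the number of score evaluations.

Lower bounds on score evaluations are known for unguided sampling with inexact scores (Xun and Price, 2026), as are lower bounds on parallel rounds (Kou and Wang, 2026). They involve no objective function.

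This leaves the following question: **how small can the error for (1) be made with $Q$ score evaluations, if any guidance rule is allowed?**

### 1.3 Our contributions

Let $\Delta=L-\ell$ be the spread of the curvature of $f$. Under the normalization of Section 2, we prove the following.

- **An algorithm for every budget.** For quadratic $f$ and a sufficiently accurate denoiser, about $N^\theta$ evaluations give error $\frac\Delta2(1-\theta)+o(1)$ in any dimension (Theorem 1).
- **A matching lower bound.** If the denoiser may err by $N^{-o(1)}$, no algorithm improves the leading term, including its constant (Theorem 2).
- **A lower bound for exact scores.** At $\theta=1/2,1/3,\dots$, the bound persists with a perfectly trained model and exact real arithmetic (Theorem 3).
- **No trade-off beyond quadratics.** For smooth convex $f$, even $N/\log^6N$ exact evaluations leave worst-case error $\Delta/2-o(1)$ (Theorem 4).

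The last two results use masses that are random perturbations of uniform masses.

### 1.4 Organization

Section 2 defines the oracle problem. Section 3 gives the algorithm, and Section 4 gives the lower bounds and the minimax error. Section 5 concludes. Limitations and all proofs are in the appendices.

## 2 Problem reformulation via a score oracle

Let $\mathbb B$ be the closed Euclidean unit ball. Logarithms are natural. Fix $0\le\ell<L\le1$.

**Assumption 1.**

- The distribution $p$ is supported on $\mathcal D\subset\mathbb B$, where $|\mathcal D|\le N$, $N\ge2$, and $p(a)\ge1/(2N)$ for all $a\in\mathcal D$.
- The functions $f(x)-\frac\ell2\|x\|^2$ and $\frac L2\|x\|^2-f(x)$ are convex, $f(0)=0$, and $\|\nabla f(0)\|\le1$.

The unit bounds can be arranged by scaling. They make $f$ 2-Lipschitz on $\mathbb B$.

### 2.1 Score evaluations

A *state* is a pair $(y,\lambda)\in\mathbb R^n\times(0,\infty)$. It defines a distribution on $\mathcal D$ and its mean:
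$$
\mu_{y,\lambda}(a)\propto p(a)e^{\langle y,a\rangle-\lambda\|a\|^2/2},\qquad m(y,\lambda)=\sum_a a\,\mu_{y,\lambda}(a).
$$
For $p_t=p*\mathcal N(0,tI)$, Tweedie's formula reads
$$
x+t\nabla\log p_t(x)=m(x/t,1/t).
$$
Thus evaluating the score is equivalent to evaluating the denoiser $m$. Variance preserving models differ only by a rescaling.

A *$\delta$-oracle* is a measurable map $\hat m$ with $\|\hat m-m\|\le\delta$ at every state. The case $\delta=0$ is the exact score.

### 2.2 Minimax error

An algorithm knows $f$, $n$ and $N$, and sees $p$ only through at most $Q$ oracle calls. It may be adaptive and randomized, and its computation is unrestricted. This includes time discretizations of GGDOpt with any $\beta$, restarts, and particle methods.

The output $z\in\mathbb B$ need not belong to $\mathcal D$, so we use the penalized error
$$
\operatorname{err}(z)=f(z)-f(x^*)+4\operatorname{dist}(z,\mathcal D).
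$$
On $\mathcal D$ this is the usual optimality gap. If $a\in\mathcal D$ is nearest to $z$, then $\operatorname{err}(z)\ge f(a)-f(x^*)+2\|z-a\|\ge0$. In particular, if every $a\ne x^*$ has gap at least $\gamma\le1/2$, then
$$
\|z-x^*\|\ge1/4\quad\Longrightarrow\quad\operatorname{err}(z)\ge\gamma.\tag{2}
$$

Let $\mathcal E^{\rm smooth}_\delta(N,Q)$ be the infimum over algorithms of the worst-case value of $\mathbb E\operatorname{err}(z)$. The worst case ranges over all dimensions, all instances satisfying Assumption 1, and all $\delta$-oracles. Define $\mathcal E^{\rm quad}_\delta(N,Q)$ in the same way, with $f$ restricted to
$$
f(x)=\tfrac12x^\top Hx+b^\top x,\qquad \ell I\preceq H\preceq LI,\quad\|b\|\le1.\tag{3}
$$

The general CCP formulation places no restriction on the finite set $\mathcal D\subset\mathbb B$. To see this, take $h$ uniform on $[1,2]^n$ and
$$
g(x,h)=\big(h+x,\ h-x,\ -h_1\operatorname{dist}(x,\mathcal D)\big).
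$$
Then $\mathcal X_\rho=\mathcal D$. With $\bar h$ the sample mean, the restricted constraint $g(x,\bar h)\ge(\bar h+a,\bar h-a,0)$ has $a\in\mathcal D$ as its only feasible point. So the data generation stage of GGDOpt can produce exactly $\mathcal D$.

## 3 Guidance with Hessian-shaped noise

Let $f$ have the form (3), and put $C=LI-H$, so that $0\preceq C\preceq\Delta I$. Write $\langle u,v\rangle_C=u^\top Cv$, $\|u\|_C^2=u^\top Cu$, and $\mu(f)=\sum_a\mu(a)f(a)$.

Fix $\theta\in(0,1]$ and $\epsilon\in(0,1/2]$. We project all oracle answers onto $\mathbb B$, which does not increase their error. The vectors $\xi_j$ below are independent standard Gaussians, and $\hat m_j=\hat m(y_j,\lambda_j)$.

### 3.1 Stage 1: search

Set
$$
\eta=\epsilon/8,\qquad J=\lceil8\log(8N)/(\theta\epsilon^2)\rceil,\qquad R=\lceil8N^\theta\log(1/\epsilon)\rceil.
$$
Starting from $(y_0,\lambda_0)=(0,1)$, run $R$ independent copies of
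$$
y_{j+1}=y_j+\eta(\theta C\hat m_j-b)+\sqrt\eta\,C^{1/2}\xi_j,\qquad\lambda_{j+1}=\lambda_j+\eta L.\tag{4}
$$
Keep the $RJ$ states with $j<J$.

The noise is largest in the directions where $f$ is least curved. The drift is chosen so that $\mu_{y_j,\lambda_j}(x^*)^\theta$ grows in expectation until the chain reaches a state with a low mean objective. This quantity starts at order $N^{-\theta}$ or more and cannot exceed one. It follows that each chain succeeds with probability at least of order $N^{-\theta}$.

The process modifies stochastic localization (Eldan, 2013). The use of Gaussian linear tilts to produce a quadratic term is the Hubbard–Stratonovich idea; see Eldan, Koehler and Zeitouni (2022) and Moitra et al. (2026a). The trade-off here comes from the damping factor $\theta$ and the associated fractional moment.

### 3.2 Stage 2: rounding

To turn a state into a point, take it as $(y_0,\lambda_0)$ and run the unguided reverse diffusion in localization form (Montanari, 2023). With $S=2\epsilon^{-2}\log N$, $K=\lceil8S^2/\epsilon^2\rceil$ and $\eta'=S/K$, iterate
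$$
y_{j+1}=y_j+\eta'\hat m_j+\sqrt{\eta'}\,\xi_j,\qquad\lambda_{j+1}=\lambda_j+\eta',\tag{5}
$$
and return $\hat m_K$.

### 3.3 Stage 3: selection

Round each kept state $W=\lceil8\epsilon^{-2}\log(2RJ/\epsilon)\rceil$ times independently. Select the state with the smallest average value of $f$. Output one fresh rounding $z$ of that state.

**Theorem 1.** Suppose that Assumption 1 holds, $f$ has the form (3), and $\delta\le\epsilon^2/\sqrt{2\log N}$. The algorithm makes $N^\theta\operatorname{poly}(\log N,1/\epsilon,1/\theta)$ oracle calls, independently of $n$, and
$$
\mathbb E\operatorname{err}(z)\le\frac{1-\theta}2\|x^*\|_C^2+38\epsilon\le\frac\Delta2(1-\theta)+38\epsilon.
$$

When $H=LI$, the leading term vanishes for every $\theta$. The two objectives in the main experiments of Zhang, Wang and Liu are an isotropic quadratic and a linear function, so both belong to this easy case after scaling.

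## 4 Lower bounds

### 4.1 Inexact scores

**Theorem 2.** Let $N$ exceed an absolute constant. Let $0<\delta\le1$, and suppose that $M=\delta N/\log^6N\ge2$. For every $\theta\in(0,1)$,
$$
\mathcal E^{\rm quad}_\delta(N,Q)\ge\frac\Delta2(1-\theta)\big(1-(Q+1)M^{-\theta}\big).
$$
The hard instances have uniform $p$, dimension $\lceil\log^2N\rceil+1$, and $H-\ell I$ of rank one.

The construction places the minimizer just outside a polytope of worse training points, so that few directions reveal it. The spherical cap geometry is that of oracle lower bounds for radii (Brieden et al., 2001). The oracle answers with a reference score until a query is informative, a device also used in the sampling lower bounds cited above.

### 4.2 Exact scores

An exact answer depends on every training point, so the contribution of the minimizer cannot be discarded. We instead show that this contribution can be reproduced exactly by a small change in the other masses. Random masses then conceal it.

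**Theorem 3.** Fix an integer $k\ge2$. If $Q\le N^{1/k}/\log^6N$, then, as $N\to\infty$,
$$
\mathcal E^{\rm quad}_0(N,Q)\ge\frac\Delta2\Big(1-\frac1k\Big)-o(1).
$$

**Theorem 4.** If $Q\le N/\log^6N$, then, as $N\to\infty$,
$$
\mathcal E^{\rm smooth}_0(N,Q)\ge\frac\Delta2-o(1).
$$

The hard instances have dimensions $k\lceil\log^2N\rceil$ and $\lceil\log^2N\rceil$, respectively. The objective is fully known in both theorems, so higher derivatives of $f$ cannot help.

### 4.3 The minimax error

**Corollary 1.** Fix $0\le\ell<L\le1$, $\theta\in(0,1)$ and an integer $k\ge2$. Let $N\to\infty$ with $0\le\delta=\delta_N\le1/\log N$.

(a) If also $\delta\ge N^{-o(1)}$, then $\mathcal E^{\rm quad}_\delta(N,N^\theta)\to\frac\Delta2(1-\theta)$.

(b) $\mathcal E^{\rm quad}_\delta(N,N^{1/k}/\log^6N)\to\frac\Delta2(1-\frac1k)$.

(c) $\mathcal E^{\rm smooth}_\delta(N,N^\theta)\to\frac\Delta2$.

Consequently, no choice of guidance, schedule or inverse temperature gives vanishing worst-case error with $N^{1-\Omega(1)}$ evaluations. This holds for smooth convex objectives with exact scores, and for quadratic objectives with the inexact scores of (a).

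## 5 Conclusion

We have determined the leading term of the minimax error of guided diffusion on a finite training set in three regimes. For quadratic objectives and slightly inexact scores, it decreases linearly in $\log Q/\log N$, and Hessian-shaped noise attains it. Exact scores give no improvement at the exponents $1/k$. For general smooth convex objectives, every polynomially sublinear budget leaves the same limiting error.

## A Limitations and future works

The lower bounds concern the sampling stage, which sees the data only through the model. A user who keeps $\mathcal D$ can solve (1) with $N$ evaluations of $f$. The bounds are also asymptotic and worst-case, so they do not predict performance on small or structured problems.

A denoiser error $\delta$ is a score error $\delta/t$ at noise variance $t$. Theorem 2 therefore does not cover a score error that stays bounded as $t\to0$. Theorems 3 and 4 do cover that case, but they use nonuniform real masses.

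Two questions remain open here. One is whether the exact-score law for quadratics holds when $1/\theta$ is not an integer. The other is whether Theorems 3 and 4 hold with exactly uniform masses.

## B Technical appendices

We use Hoeffding's lemma: if $X$ lies in an interval of length $w$, then $\log\mathbb Ee^{\eta X}\le\eta\mathbb EX+\eta^2w^2/8$. We also use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

### B.1 Proof of Theorem 1

Write $\mu_j=\mu_{y_j,\lambda_j}$ and $\Gamma=f(x^*)+\frac{1-\theta}2\|x^*\|_C^2$.

**Lemma 1.** One step of (4) satisfies
$$
\mathbb E\big[\mu_{j+1}(x^*)^\theta\mid y_j\big]\ge\mu_j(x^*)^\theta\exp\big(\theta\eta\,[\mu_j(f)-\Gamma-2\delta-8\eta]\big).
$$

*Proof.* Condition on $y_j$, and write $a=x^*$ and $\hat m=\hat m_j$. Put
$$
G(x)=b^\top x+\tfrac L2\|x\|^2=f(x)+\tfrac12\|x\|_C^2.
$$
The vector $\zeta=y_{j+1}-y_j+\eta b$ has law $\mathcal N(\eta\theta C\hat m,\eta C)$, and
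$$
\frac{\mu_{j+1}(a)}{\mu_j(a)}=\frac{e^{\langle\zeta,a-\hat m\rangle-\eta G(a)}}Z,\qquad Z=\sum_x\mu_j(x)e^{\langle\zeta,x-\hat m\rangle-\eta G(x)}.
$$
The Gaussian moment formula gives
$$
\mathbb Ee^{\theta\langle\zeta,a-\hat m\rangle}=\exp\big(\tfrac{\eta\theta^2}2(\|a\|_C^2-\|\hat m\|_C^2)\big).
$$
Tilting by this exponential changes the law of $\zeta$ to $\mathcal N(\eta\theta Ca,\eta C)$. Denote the tilted expectation by $\mathbb E'$. Jensen's inequality gives $\mathbb E'Z^{-\theta}\ge(\mathbb E'Z)^{-\theta}$, so
$$
\frac1\theta\log\mathbb E\Big(\frac{\mu_{j+1}(a)}{\mu_j(a)}\Big)^\theta\ge-\eta G(a)+\frac{\eta\theta}2\big(\|a\|_C^2-\|\hat m\|_C^2\big)-\log\mathbb E'Z.\tag{6}
$$

A second use of the moment formula gives $\mathbb E'Z=\mu_j(e^{\eta\phi})$, where
$$
\begin{aligned}
\phi(x)&=\theta\langle a,x-\hat m\rangle_C+\tfrac12\|x-\hat m\|_C^2-G(x)\\
&=\langle\theta a-\hat m,x-\hat m\rangle_C-\tfrac12\|\hat m\|_C^2-f(x).
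\end{aligned}
$$
Since $\|C(\theta a-\hat m)\|\le2$, the function $\phi$ is 4-Lipschitz on $\mathbb B$, and its range there has length at most 8. The mean of $\mu_j$ is within $\delta$ of $\hat m$. Hoeffding's lemma therefore yields
$$
\log\mathbb E'Z\le\eta\big(2\delta-\tfrac12\|\hat m\|_C^2-\mu_j(f)\big)+8\eta^2.
$$
Substitute this into (6), use $G(a)-\frac\theta2\|a\|_C^2=\Gamma$, and drop the nonnegative term $\frac{\eta(1-\theta)}2\|\hat m\|_C^2$. $\square$

Call a state *good* if $\mu_{y,\lambda}(f)\le\Gamma+4\epsilon$.

**Lemma 2.** One search chain has a good state with index below $J$ with probability at least $N^{-\theta}/8$.

*Proof.* Let $\nu$ be the first index of a good state. We have $\delta\le\epsilon$ and $8\eta=\epsilon$. By Lemma 1,
$$
e^{-\theta\eta\epsilon(j\wedge\nu)}\mu_{j\wedge\nu}(x^*)^\theta
$$
is a submartingale, and it is bounded by one. Also $\mu_0(x^*)\ge e^{-1/2}/(2N)\ge1/(4N)$. Hence
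$$
(4N)^{-\theta}\le\Pr(\nu<J)+e^{-\theta\eta\epsilon J}\le\Pr(\nu<J)+\frac1{8N}.
$$
Thus $\Pr(\nu<J)\ge\frac12(4N)^{-\theta}\ge N^{-\theta}/8$. $\square$

**Lemma 3.** The rounding $z$ of any state $(y_0,\lambda_0)$ can be coupled with $X\sim\mu_{y_0,\lambda_0}$ so that $\mathbb E\|z-X\|\le4\epsilon$.

*Proof.* Consider the ideal chain $Y_0=y_0$, $Y_{j+1}=Y_j+\eta'X+\sqrt{\eta'}\xi_j$. Given $Y_0,\dots,Y_j$, the law of $X$ is $\mu_{Y_j,\lambda_j}$.

Let $X_1,X_2$ be independent draws from this posterior, and let $\hat m=\hat m(Y_j,\lambda_j)$. Compare the conditional law of the next ideal increment with $\mathcal N(\eta'\hat m,\eta'I)$. Gaussian integration and Hoeffding's lemma give
$$
\mathrm{KL}\le\log(1+\chi^2)=\log\mathbb Ee^{\eta'\langle X_1-\hat m,X_2-\hat m\rangle}\le\eta'\delta^2+8\eta'^2.
$$
By the chain rule, the divergence between the ideal chain and (5) is at most $S\delta^2+8S^2/K\le2\epsilon^2$. The two chains can therefore be coupled to agree with probability at least $1-\epsilon$.

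Let $\mathrm{mmse}(s)$ be the least mean squared error for estimating $X$ from $sX+\sqrt s\,\xi$. This function is nonincreasing. The identity of Guo, Shamai and Verdú (2005) states that $\frac12\int_0^S\mathrm{mmse}(s)\,ds$ equals the mutual information between $X$ and $SX+\sqrt S\xi$. That information is at most $\log N$, so
$$
\mathbb E\|m(Y_K,\lambda_K)-X\|^2=\mathrm{mmse}(S)\le\frac{2\log N}S=\epsilon^2.
$$
Adding the oracle error and the cost of a failed coupling gives $\mathbb E\|z-X\|\le\epsilon+\delta+2\epsilon\le4\epsilon$. $\square$

*Proof of Theorem 1.* By Lemma 2, some kept state is good with probability at least $1-\epsilon$. By Lemma 3, the rounding of a good state has expected objective at most $\Gamma+12\epsilon$.

The range of $f$ on $\mathbb B$ has length at most 4. Conditionally on the kept states, Hoeffding's inequality shows that all $RJ$ averages are within $\epsilon$ of their expectations, except with probability $2RJe^{-W\epsilon^2/8}\le\epsilon$.

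When both events hold, the final rounding has conditional expected objective at most $\Gamma+14\epsilon$. In every case it is at most $\Gamma+4$. Hence $\mathbb Ef(z)\le\Gamma+22\epsilon$. Lemma 3 also gives $\mathbb E\operatorname{dist}(z,\mathcal D)\le4\epsilon$, which proves the error bound. The number of calls is $O(RJWK)$. $\square$

### B.2 Proof of Theorem 2

We use two standard facts about a uniform point $u\in S^{d-1}$.

First, for a unit vector $v$ and $0\le s<1$,
$$
\frac{(1-s^2)^{d/2}}{2d}\le\Pr(\langle v,u\rangle\ge s)\le e^{-ds^2/2}.\tag{7}
$$
The upper bound is Lemma 2.2 of Ball (1997). For the lower bound, project the cap onto its base, and note that the area of $S^{d-1}$ is at most $2d$ times the volume of the unit $(d-1)$-ball.

Second, for $\alpha\le1/2$, a sample of $O((d/\alpha)\log(d/\alpha))$ independent points meets every halfspace of probability at least $\alpha$, with probability at least $1/2$. This is the $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989).

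*Proof.* Let $d=\lceil\log^2N\rceil$ and $s^2=2\log M/d\le1/2$. Since $\log(1-s^2)\ge-s^2-s^4$, we have
$$
(1-s^2)^{d/2}\ge M^{-1}e^{-2\log^2M/d}\ge e^{-2}/M.
$$
By (7), every cap $\{\langle v,u\rangle\ge s\}$ has probability at least $1/(15dM)$.

Take $K_0=\lceil2/\delta\rceil$ independent samples, each conditioned on meeting all these caps. They are almost surely disjoint. Fix their union $U$. Every such cap contains at least $K_0$ points of $U$, and
$$
|U|=O(K_0M\log^5N)=O(N/\log N).
$$

In $\mathbb R^d\times\mathbb R$, define
$$
f(v,w)=\tfrac\ell2\|v\|^2+\tfrac L2w^2,\qquad\mathcal A=\{(\sqrt\theta\,u,\pm\sqrt{1-\theta}):u\in U\}.
$$
Draw $u^*$ uniformly from $S^{d-1}$, put $x^*=(u^*,0)$, and let $p$ be uniform on $\mathcal A\cup\{x^*\}$. For large $N$, Assumption 1 holds. Every point of $\mathcal A$ has gap $\frac\Delta2(1-\theta)$. All points have norm one, so $\mu_{y,\lambda}$ does not depend on $\lambda$.

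Call $y=(v,w)$ *revealing* if $\langle v,u^*\rangle>\sqrt\theta\,s\|v\|$. By (7), a fixed $y$ is revealing with probability at most $M^{-\theta}$.

If $y$ is not revealing, at least $K_0$ points $a\in\mathcal A$ satisfy
$$
\langle y,a\rangle\ge\sqrt\theta\,s\|v\|\ge\langle y,x^*\rangle.
$$
To obtain them, take $u$ in the cap around $v$ and match the last sign to that of $w$. Thus $\mu_{y,\lambda}(x^*)\le\delta/2$. The denoiser $m_0$ of the uniform distribution on $\mathcal A$ is then within $\delta$ of $m$. So the map equal to $m$ at revealing queries and to $m_0$ elsewhere is a $\delta$-oracle.

Run the algorithm with $m_0$. Its queries and its output are independent of $u^*$. With probability at least $1-(Q+1)M^{-\theta}$, none of them is revealing. On this event, the run with the $\delta$-oracle and the same random seed is identical.

Finally, an output $(v,w)\in\mathbb B$ at distance less than $1/4$ from $x^*$ has $\langle v,u^*\rangle>3/4>s$, and so is revealing. The theorem follows from (2). $\square$

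### B.3 Concealing a point from an exact oracle

Put $\tau=\log^{-3}N$. Let $\mathcal A$ and $\mathcal T$ be disjoint nonempty finite subsets of the unit sphere. Given a finite-dimensional space $V$ of real functions on $\mathcal A\cup\mathcal T$, call $x\in\mathcal T$ *hidden from $V$* if
$$
F(x)^2\le\tau\sum_{a\in\mathcal A}F(a)^2\quad\text{for all }F\in V.
$$
By the Riesz representation theorem, this is equivalent to the existence of $q\in\mathbb R^{\mathcal A}$ such that
$$
\|q\|^2\le\tau,\qquad F(x)=\sum_{a\in\mathcal A}q_aF(a)\quad\text{for all }F\in V.\tag{8}
$$
A *$Q$-query space* is the span of the functions $e^{\langle y_j,x\rangle}$ and $x_ie^{\langle y_j,x\rangle}$, where $i\le n$ and $j\le Q$, for some $y_1,\dots,y_Q$.

**Lemma 4.** Let $N$ be large and let $f$ satisfy Assumption 1. Suppose that

- $|\mathcal A|<N$, and distinct points of $\mathcal T$ are at distance at least $1/2$;
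- $f(a)\ge f(x)+\gamma$ for all $a\in\mathcal A$ and $x\in\mathcal T$, where $0<\gamma\le1/2$;
- for every $Q$-query space, at most $\alpha|\mathcal T|$ points of $\mathcal T$ are not hidden.

Then every algorithm with $Q$ exact calls has expected error at least
$$
\gamma\big(1-\alpha-1/|\mathcal T|-1/\sqrt{\log N}\big)
$$
on some instance with objective $f$ that satisfies Assumption 1.

The proof orthogonalizes adaptive Gaussian measurements, as is customary in matrix-vector query lower bounds (Simchowitz, El Alaoui and Recht, 2018).

*Proof.* Draw $x$ uniformly from $\mathcal T$ and give it weight one. Give the points of $\mathcal A$ independent weights $w_a\sim\mathcal N(1,\sigma^2)$, where $\sigma=1/\log N$. Except with probability
$$
2Ne^{-\log^2N/18}\le\frac1{2\sqrt{\log N}},
$$
all weights lie in $[2/3,4/3]$. In that case their normalization satisfies Assumption 1, and $x^*=x$.

Strengthen the oracle so that it returns the numerator and the denominator of $m$ separately. Since all points have norm one, each call becomes $n+1$ scalar queries $F$, with answers
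$$
\langle F,w\rangle+F(x),\qquad\text{where }\langle F,w\rangle=\sum_{a\in\mathcal A}F(a)w_a.
$$
The scalar queries of a complete run lie in a $Q$-query space. In the *null experiment*, the answers are $\langle F,w\rangle$. Extend the algorithm arbitrarily to answers that no valid instance produces, keeping its query budget.

Fix $x$ and the random seed of the algorithm. In both experiments, stop just before answering the first query $F_j$ for which $x$ is not hidden from $\operatorname{span}(F_1,\dots,F_j)$.

For an answered query, write its restriction to $\mathcal A$ as
$$
F_j|_{\mathcal A}=\sum_{i<j}c_iF_i|_{\mathcal A}+F_j^\perp,
$$
where $F_j^\perp$ is orthogonal to the earlier restrictions. Given the past answers, the component of $w$ orthogonal to the earlier restrictions retains its original Gaussian law. Thus the new answer is Gaussian with variance $\sigma^2\|F_j^\perp\|^2$ in both experiments. The two conditional means differ by
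$$
F_j(x)-\sum_{i<j}c_iF_i(x)=\langle F_j^\perp,q\rangle.
$$
Here $q$ is any vector satisfying (8) for the span of all answered queries. If $F_j^\perp=0$, the two answers coincide.

The vectors $F_j^\perp$ are mutually orthogonal. By the chain rule and Bessel's inequality, the divergence between the stopped transcripts is
$$
\mathbb E\sum_{j:F_j^\perp\ne0}\frac{\langle F_j^\perp,q\rangle^2}{2\sigma^2\|F_j^\perp\|^2}\le\frac\tau{2\sigma^2}=\frac1{2\log N}.
$$
Their total variation distance is therefore at most $1/(2\sqrt{\log N})$.

Consider the event that the run is stopped or outputs a point at distance less than $1/4$ from $x$. The complete null run does not depend on $x$. So this event has null probability at most $\alpha+1/|\mathcal T|$ on average over $x$. Add the total variation distance and the probability of a weight outside $[2/3,4/3]$. Then apply (2) and average over the valid instances. $\square$

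For the next two proofs, let $d=\lceil\log^2N\rceil$ and $\omega=3/\sqrt{\log N}$. Fix vectors
$$
\psi_1,\dots,\psi_N\in\{\pm d^{-1/2}\}^d,\qquad|\langle\psi_i,\psi_j\rangle|\le\omega\quad(i\ne j).
$$
They exist because a random pair violates the bound with probability at most $2e^{-d\omega^2/2}\le2N^{-9/2}$. For large $N$, their pairwise distances are at least one. We may assume $Q\ge1$.

### B.4 Proof of Theorem 3

For $k=2$, the construction is modeled on the fact that a matrix close to the identity has high rank (Alon, 2009). The averaging of leverage scores follows Cohen et al. (2015).

*Proof.* Let $M=\lfloor N^{1/k}\rfloor$. For $\mathbf i\in[M]^k$, define the unit vector
$$
x_{\mathbf i}=k^{-1/2}(\psi_{i_1},\dots,\psi_{i_k})\in\mathbb R^{kd}.
$$
Let $\mathcal A$ consist of the points whose indices are all distinct, and $\mathcal T$ of those whose indices are all equal. Then $|\mathcal A|<N$ and $|\mathcal T|=M$.

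Let $P$ be the orthogonal projection onto $\{(u,\dots,u):u\in\mathbb R^d\}$. Take $H=LI-\Delta P$ and $b=0$. We have
$$
\|Px_{\mathbf i}\|^2=k^{-2}\Big\|\sum_{l=1}^k\psi_{i_l}\Big\|^2.
$$
This equals one on $\mathcal T$ and is at most $1/k+\omega$ on $\mathcal A$. So we may take $\gamma=\frac\Delta2(1-1/k-\omega)$.

Fix queries $y_j=(y_j^1,\dots,y_j^k)$ for $j\le Q$. Let $U\subset\mathbb R^M$ be spanned by the functions $i\mapsto e^{\langle y_j^l,\psi_i\rangle/\sqrt k}$ and their products with the coordinates of $\psi_i$. Then $\dim U\le r=Qk(d+1)$. Every $F$ in the query space, viewed as a function of $\mathbf i$, is a sum of products $u_1(i_1)\cdots u_k(i_k)$ with $u_l\in U$.

Draw $i$ uniformly from $[M]$. Then draw uniformly random disjoint sets $B_1,\dots,B_k\subset[M]\setminus\{i\}$, each of size $\lfloor(M-1)/k\rfloor$. Let $\Pi^l$ be the orthogonal projection onto the restriction of $U$ to $B_l\cup\{i\}$, and put $t_l=\Pi^l_{ii}$.

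Given the set $B_l\cup\{i\}$, the index $i$ is uniform in it. This set has at least $M/k$ elements, and $\operatorname{tr}\Pi^l\le r$. Hence $\mathbb Et_l\le rk/M$. By Markov's inequality, all $t_l$ are at most $\tau/2$, except with probability
$$
\alpha=\frac{2rk^2}{M\tau}=O_k\Big(\frac{Q\log^5N}{N^{1/k}}\Big)=o(1).
$$

Suppose that all $t_l\le\tau/2$. The identity $\Pi^lu=u$ on $B_l\cup\{i\}$ gives, for every $u\in U$,
$$
u(i)=\sum_{j\in B_l}c^l_ju(j),\qquad c^l_j=\frac{\Pi^l_{ij}}{1-t_l},\qquad\|c^l\|^2=\frac{t_l}{1-t_l}\le\tau.
$$
Applying this in each factor, we obtain
$$
F(x_{(i,\dots,i)})=\sum_{\mathbf j\in B_1\times\dots\times B_k}c^1_{j_1}\cdots c^k_{j_k}F(x_{\mathbf j}).
$$
The sets $B_l$ are disjoint, so every $x_{\mathbf j}$ here lies in $\mathcal A$. The squared norm of the coefficients is at most $\tau^k\le\tau$. Thus (8) holds, and $x_{(i,\dots,i)}$ is hidden.

At most $\alpha M$ points of $\mathcal T$ are therefore not hidden. Lemma 4 completes the proof. $\square$

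### B.5 Proof of Theorem 4

We use the following form of Warren's bound (Matoušek, 2002, Theorem 6.2.1). If $N\ge D\ge2$, then $N$ real polynomials of degree at most $e$ in $D$ variables have at most $(50eN/D)^D$ sign patterns in $\{-,0,+\}^N$.

*Proof.* Let $\Psi=\{\psi_1,\dots,\psi_N\}$. Let $\mathcal S$ be the family of sets $\{\psi\in\Psi:|F(\psi)|\ge1\}$, where $F$ ranges over all members of all $Q$-query spaces.

On the cube $\{\pm d^{-1/2}\}^d$, each such function can be written as
$$
F(\psi)=\sum_{j=1}^Q\big(c_{j0}+\langle c_j,\psi\rangle\big)\prod_{i:\psi(i)>0}z_{ji},\qquad z_{ji}=e^{2y_j(i)/\sqrt d}.
$$
For fixed $\psi$, the expression $F(\psi)^2-1$ is a polynomial of degree at most $2d+2$ in $Q(2d+1)\le N$ variables. Hence $\log|\mathcal S|=O(Q\log^3N)$.

Assign each point of $\Psi$ to $\mathcal A$ or $\mathcal T$ by a fair coin. A fixed set $E$ has $|E\cap\mathcal A|<|E|/4$ with probability at most $e^{-|E|/8}$. Take a union bound over the members of $\mathcal S$ of size at least $8\log(4|\mathcal S|)$. For large $N$, this gives a partition with $|\mathcal A|,|\mathcal T|\ge N/4$ and
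$$
|E|\le4|E\cap\mathcal A|+O(Q\log^3N)\quad\text{for all }E\in\mathcal S.\tag{9}
$$

Fix this partition and define
$$
f(x)=\frac\ell2\|x\|^2+\frac\Delta2\operatorname{dist}\big(x,\operatorname{conv}(\mathcal T\cup\{0\})\big)^2.
$$
Half the squared distance to a closed convex set is convex and has a 1-Lipschitz gradient. So $f$ satisfies Assumption 1.

For $a\in\mathcal A$ and $v\in\operatorname{conv}(\mathcal T\cup\{0\})$, we have $\|a-v\|\ge\langle a,a-v\rangle\ge1-\omega$. We may therefore take $\gamma=\frac\Delta2(1-\omega)^2$.

Fix a $Q$-query space $V$, so that $\dim V\le r=Q(d+1)$. Let $\mathcal T'\subset\mathcal T$ be the set of points that are not hidden. For each $x\in\mathcal T'$, choose $F_x\in V$ with $F_x(x)^2>\tau\sum_{a\in\mathcal A}F_x(a)^2$. Equip $V$ with the Euclidean norm
$$
\|F\|_V^2=\sum_{a\in\mathcal A}F(a)^2+\kappa\sum_{x\in\mathcal T}F(x)^2.
$$
Choose $\kappa>0$ so small that $F_x(x)^2>\tau\|F_x\|_V^2$ for every $x\in\mathcal T'$.

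Let $F$ be a standard Gaussian element of $V$ for this norm. Then
$$
\mathbb E\sum_{a\in\mathcal A}F(a)^2\le r,\qquad\mathbb EF(x)^2=\sup_{\|G\|_V=1}G(x)^2>\tau\quad(x\in\mathcal T').
$$
The random set $E=\{\psi\in\Psi:|F(\psi)|\ge\sqrt\tau/2\}$ belongs to $\mathcal S$. Each $x\in\mathcal T'$ lies in $E$ with probability at least $1/2$. Markov's inequality gives $\mathbb E|E\cap\mathcal A|\le4r/\tau$. Taking expectations in (9), we find
$$
\frac{|\mathcal T'|}2\le\frac{16r}\tau+O(Q\log^3N)=O(Q\log^5N)=o(N).
$$
This bound is uniform in $V$, so Lemma 4 applies with $\alpha=o(1)$. $\square$

### B.6 Proof of Corollary 1

*Proof.* For any fixed $\epsilon$, the accuracy condition of Theorem 1 holds for large $N$. Apply that theorem with a fixed exponent $\theta'$ below $\theta$ in (a), or below $1/k$ in (b). Its calls fit within the budget for large $N$. Letting $\epsilon\downarrow0$ and $\theta'$ increase to its limit gives the upper bounds in (a) and (b).

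For (c), use the quadratic $\bar f(x)=\nabla f(0)^\top x+\frac L2\|x\|^2$. It satisfies $f\le\bar f\le f+\Delta/2$ on $\mathbb B$, and its matrix $C$ is zero. Theorem 1 applied to $\bar f$ with exponent $\theta/2$ gives expected error at most $\Delta/2+38\epsilon$ for $f$.

For the lower bound in (a), apply Theorem 2 with a fixed exponent $\theta'\in(\theta,1)$. Since $M=N^{1-o(1)}$, we have $(N^\theta+1)M^{-\theta'}\to0$. Then let $\theta'\downarrow\theta$. The lower bounds in (b) and (c) follow from Theorems 3 and 4, because the exact oracle is a $\delta$-oracle. $\square$

## References

- N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989.
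- A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 2001.
- J. Bruna and J. Han. Provable posterior sampling with denoising oracles via tilted transport. *NeurIPS*, 2024.
- M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 2013.
- R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
- D. Guo, S. Shamai and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory*, 2005.
- Y. Guo, H. Yuan, Y. Yang, M. Chen and M. Wang. Gradient guidance for diffusion models: an optimization perspective. *NeurIPS*, 2024.
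- S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. *ICML*, 2024.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Y. Kou and Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
- Z. Liu, Y. Liu, C. Han, T. Guo, Y. Yan and W. Zhao. Learn feasibility once, optimize all objectives: derivative-free diffusion models for chance-constrained programming. arXiv:2610.03071, 2026.
- J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.
- A. Moitra, A. Risteski and D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026a.
- A. Moitra, A. Risteski and D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026b.
- A. Montanari. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
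- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.
- Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.
- B. Zhang, Z. Wang and Y.-F. Liu. A gradient guided diffusion framework for chance constrained programming. *NeurIPS*, 2025. arXiv:2510.12238.
- R. Zhang, J. Zhang, G. Zardini, S. Amin and A. Ozdaglar. Denoising as projection: constrained optimization with gradient-guided diffusion. arXiv:2608.29507, 2026.
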